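# Exact detection limits for marginal quantile effects of bounded predictors under independent censoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how large a marginal quantile correlation must be before some test can detect it among $p$ arbitrarily dependent predictors when the response is right censored. Censoring is independent of the response and predictors, the response and censoring distributions are fixed, continuous and regular at the $\tau$th quantile, and the standardized predictors are bounded by $K$. For $p\to\infty$ and $\log p=o(n)$, we show that the minimax boundary is $\{2\kappa\log(p)/n\}^{1/2}$ and compute $\kappa$. Put $m=\max(\tau,1-\tau)$, and let $g$ be the probability that the censoring time exceeds the quantile. If $K^2\ge 1/(1-m)$, then $\kappa$ equals its complete-data value $m/(1-m)$ exactly when $g\ge 1/(2m)$. Thus, for such $K$ and away from the median, no test attains the constant $2^{1/2}$ stated by Xu and An (2024), while moderate censoring costs nothing further. At the median, for predictors with mean zero and unit variance and for the least favourable censoring, we also find the exact boundary when $\log p$ is proportional to $n$.

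**Keywords** Detection boundary · Heteroscedasticity · High dimension · Minimax lower bound · Quantile correlation · Right censoring

## 1 Introduction

Quantile regression (Koenker and Bassett 1978) is well suited to survival data, because a quantile can be identified even when the upper tail of the response is never seen. Given a response $Y$ and predictors $\mathbf x=(X_1,\ldots,X_p)^{\mathrm T}$, a first question is whether any predictor is related to the $\tau$th quantile $Q$ of $Y$. Let $\psi=\tau-I(Y\le Q)$, $\bar\tau=1-\tau$, $\sigma_k^2=\operatorname{var}(X_k)\in(0,\infty)$ and $Z_k=\{X_k-E(X_k)\}/\sigma_k$. The quantile correlation of Li et al. (2015) is
$$\varrho_k=E(\psi Z_k)/(\tau\bar\tau)^{1/2}.$$
For continuous $Y$, convexity shows that $\varrho_k=0$ if and only if intercept $Q$ and slope zero solve the working quantile regression of $Y$ on $X_k$. The hypothesis of no marginal linear effect is therefore
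$$H_0:\ \varrho_k=0\quad\text{for all }1\le k\le p.\tag{1}$$
It leaves the predictors free to depend on $Y$ in other ways, for instance through their spread.

Wang et al. (2018) tested (1) by adaptive resampling, and Zhang et al. (2018) and Tang et al. (2022) developed related high-dimensional tests. Xu and An (2024) calibrated the largest sample quantile correlation by a multiplier bootstrap. For complete data, their Theorem 2 states that the power tends to one when $\max_k|\varrho_k|\ge(2^{1/2}+\epsilon_0)\{\log(p)/n\}^{1/2}$. They also proposed a censored version, with weights of the kind used for screening by Wu and Yin (2015), and left its power analysis open.

We find the best power guarantee that any test of (1) can have under independent censoring. Subject to the conditions in Sect. 3, the results are as follows.

- Each predictor has a detection threshold determined by the function $E(Z_k^2\mid Y)$. We give a test that comes within any prescribed factor $1+\epsilon$ of all these thresholds at once, and prove that no smaller threshold depending only on this function is possible.
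- For bounded standardized predictors and $\log p=o(n)$, we obtain the exact minimax constant. When the bound is large enough, the constant is unaffected by censoring until an explicit censoring level is passed.
- At the median, for predictors with mean zero and unit variance and the least favourable censoring, we obtain the boundary for $\log p\sim cn$. The largest workable dimension is $2^{gn+o(n)}$.

It follows that for $\tau\neq1/2$ no test satisfies the conclusions of both Theorems 1 and 2 of Xu and An (2024). A short example also shows that their censored test can reject a true $H_0$ with probability tending to one, so a different statistic is needed.

The closest work on censored outcomes is that of Huang et al. (2019, 2023), who developed tests and semiparametrically efficient estimators for marginal least squares slopes. Our lower bounds concern all tests, including those that use other predictors to impute censored responses. Sharp detection constants are known for uncensored linear regression (Ingster et al. 2010; Arias-Castro et al. 2011) and binary regression (Mukherjee et al. 2015), and sharp rates for heteroscedastic Gaussian sequences (Chhor et al. 2022). We use the mixture method of that literature. We know of no earlier sharp constant for (1) under censoring.

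Section 2 introduces the test, and Sect. 3 states the matching bounds. Section 4 treats $\log p$ proportional to $n$. Examples and a discussion follow in Sects. 5 and 6, and the Appendix contains the proofs.

## 2 Methodology

We observe $n$ independent copies of $(\mathbf x,Y^*,\delta)$, where $Y^*=Y\wedge C$ and $\delta=I(Y\le C)$. Throughout, $\tau\in(0,1)$ is fixed and $C$ is independent of $(\mathbf x,Y)$. The functions $F(t)=\mathbb P(Y\le t)$ and $G(t)=\mathbb P(C>t)$ are continuous, and $g=G(Q)>0$. Complete data arise when $Y$ is bounded and $C$ lies beyond its support, in which case $g=1$. We write $m=\tau\vee\bar\tau$ and $r_n=\{\log(p)/n\}^{1/2}$, and $\|\cdot\|$ denotes the Euclidean or operator norm.

### 2.1 The variance profile of a predictor

A *profile* is a function $h\ge0$ with $E\{h(Y)\}=1$. The profile of $X_k$ is $h_k(y)=E(Z_k^2\mid Y=y)$. For $g<u\le1$, define
$$\pi_h=E\{h(Y)I(Y>Q)\},\qquad S_h(u)=E[h(Y)I\{G(Y)<u\}],\qquad \phi_h(u)=\pi_h/S_h(u),$$
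with $0/0=0$. Since $S_h$ is nondecreasing and $\pi_h\le S_h\le1$, the function $\phi_h$ is monotone with values in $[0,1]$. Put
$$V(h)=\tau^2\pi_h+\bar\tau^2(1-\pi_h)+\pi_h\int_g^1\{1-\phi_h(u)\}\frac{du}{u^2},\qquad v(h)=\frac{V(h)}{\tau\bar\tau}.\tag{2}$$
The integral is the contribution of censoring. Note that $V(h)\ge(1-m)^2$.

### 2.2 Unbiased scores for censored data

Let $D=(1-\delta)I(Y^*\le Q)$ and $\Gamma=G(Y^*\wedge Q)$. For bounded measurable $\phi$, set
$$\xi_0=\frac{I(Y^*>Q)}{g}-\bar\tau,\qquad a(\phi)=\frac{D\phi(\Gamma)}{\Gamma}-\int_\Gamma^1\phi(u)\frac{du}{u^2}.$$
The sums $\xi_0+a(\phi)$ are augmented inverse probability weighted scores (Robins and Rotnitzky 1992). We need the following form of their variance.

**Lemma 1** *We have $E(\xi_0\mid\mathbf x,Y)=\psi$ and $E\{a(\phi)\mid\mathbf x,Y\}=0$. For every profile $h$,*
$$E[h(Y)\{\xi_0+a(\phi)\}^2]=V(h)+\int_g^1S_h(u)\{\phi(u)-\phi_h(u)\}^2\frac{du}{u^2}.\tag{3}$$

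The best augmentation $\phi_{h_k}$ thus differs from one predictor to another.

### 2.3 A testing procedure

Fix an integer $J\ge1$. Let $\xi_j=a(I_{((j-1)/J,\,j/J]})$ for $1\le j\le J$, and $\boldsymbol\xi=(\xi_0,\ldots,\xi_J)^{\mathrm T}$.

(S1). Compute the Kaplan–Meier estimators $\widehat F$ and $\widehat G$, and put $\widehat Q=\inf\{t:\widehat F(t)\ge\tau\}$ and $\widehat g=\widehat G(\widehat Q)$. Substitute these in $\boldsymbol\xi_i$ to obtain $\widehat{\boldsymbol\xi}_i$.

(S2). Standardize each predictor by its sample mean and standard deviation to obtain $\widehat Z_{ik}$. Compute
$$\widehat{\boldsymbol\mu}_k=n^{-1}\sum_{i=1}^n\widehat Z_{ik}\widehat{\boldsymbol\xi}_i,\qquad \widehat{\mathbf H}_k=n^{-1}\sum_{i=1}^n\widehat Z_{ik}^2\widehat{\boldsymbol\xi}_i\widehat{\boldsymbol\xi}_i^{\mathrm T}+J^{-2}\mathbf I.$$

(S3). Reject $H_0$, written $\Psi_J=1$, if
$$\widehat M=\max_{1\le k\le p}n\,\widehat{\boldsymbol\mu}_k^{\mathrm T}\widehat{\mathbf H}_k^{-1}\widehat{\boldsymbol\mu}_k>2\log p.$$

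If any quantity is undefined, we do not reject. The quadratic form selects an augmentation for each predictor, in the spirit of the empirical efficiency maximization of Rubin and van der Laan (2008).

## 3 Theoretical properties

Limits are taken as $n,p\to\infty$. We use two conditions.

(A1). $F$ and $G$ do not depend on $n$. In a neighbourhood of $Q$, $F$ has a density bounded away from zero and $G$ is Lipschitz.

(A2). One of the following holds.

- (a) $|Z_k|\le K_n$ for all $k$, where $K_n^2=o(\log p)$ and $K_n^2\log p=o(n)$.
- (b) $E\exp(Z_k^2/K^2)\le2$ for all $k$ and a fixed $K$, where $\log n=o(\log p)$ and $\log p=o(n)$.

Neither condition restricts the dependence among predictors. For constant $K_n$, (A2)(a) requires only $\log p=o(n)$. In all lower bounds, tests may be randomized and may use knowledge of $F$ and $G$.

**Theorem 1** *Assume (A1) and $\log p=o(n)$. Fix $K\ge1$, a profile $h\le K^2$ and $\epsilon\in(0,1)$. For large $n$ there are laws $P_0,\ldots,P_p$ of $(\mathbf x,Y)$, each with $Y\sim F$, that have the following properties.*

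(i) *Under each law the predictors are uncorrelated, $|X_l|\le K$ and $E(X_l^2\mid Y)=h(Y)$. Moreover, $E(X_l)=o(1)$ and $v(h_l)=v(h)+o(1)$ uniformly.*

(ii) *$P_0$ satisfies $H_0$. Under $P_k$, $k\ge1$, only $\varrho_k$ is nonzero, and $\varrho_k\ge(1-\epsilon)\{2v(h)\}^{1/2}r_n$.*

(iii) *Over all tests $\Psi$ based on the censored sample,*
$$\sup_\Psi\Big|p^{-1}\sum_{k=1}^pP_k(\Psi=1)-P_0(\Psi=1)\Big|\to0.\tag{4}$$

The construction has to prevent the inactive predictors from revealing the censored responses. If they were conditionally independent given $Y$, their average square would disclose $h(Y)$. We instead give all predictors the same absolute value and independent signs.

**Theorem 2** *Assume (A1). Uniformly over laws with $Y\sim F$ that satisfy (A2) with given constants, the following hold.*

(i) *For every fixed $J$, $\mathbb P(\Psi_J=1)\to0$ under $H_0$.*

(ii) *Fix $\epsilon>0$ and $J\ge3/\{\epsilon g^2(1-m)^2\}$. Then $\mathbb P(\Psi_J=1)\to1$ whenever $|\varrho_k|\ge(1+\epsilon)\{2v(h_k)\}^{1/2}r_n$ for some $k$.*

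The two theorems match profile by profile. For $h\equiv1$, Fubini's theorem gives $V(1)=\bar\tau^2\int_{-\infty}^Q dF/\{(1-F)^2G\}$, the Greenwood variance. Since $v(1)>1$ when $g<1$, censoring before $Q$ always hurts for this profile. The least favourable profile behaves differently.

Within the class of all laws with $Y\sim F$ and $\max_k|Z_k|\le K_n$, define
$$\mathcal R_n(\gamma)=\inf_\Psi\Big\{\sup_{H_0}\mathbb P(\Psi=1)+\sup_{\max_k|\varrho_k|\ge\gamma r_n}\mathbb P(\Psi=0)\Big\}.$$
Let $N(u)=\mathbb P\{Y\le Q,\ G(Y)<u\}$. For $1\le K<\infty$, put
$$V_K(\pi)=\tau^2\pi+\bar\tau^2(1-\pi)+\pi\int_g^1\Big[1-\frac{\pi}{1\wedge\{\pi+K^2N(u)\}}\Big]\frac{du}{u^2},$$
$$\kappa(K)=(\tau\bar\tau)^{-1}\max\{V_K(\pi):0\vee(1-K^2\tau)\le\pi\le1\wedge K^2\bar\tau\}.\tag{5}$$
Finally, put
$$\kappa(\infty)=\begin{cases}\dfrac{m}{1-m},& g\ge\dfrac1{2m},\\[2ex]\dfrac{1-4\tau\bar\tau g}{4\tau\bar\tau g(1-g)},& g<\dfrac1{2m}.\end{cases}\tag{6}$$

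**Theorem 3** *Assume (A1) and the growth conditions in (A2)(a). Suppose that $K_n=K\in[1,\infty)$ is fixed, or that $K_n\to K=\infty$. Then, for $\gamma>0$,*
$$\mathcal R_n(\gamma)\to1\ \text{ if }\gamma^2<2\kappa(K),\qquad \mathcal R_n(\gamma)\to0\ \text{ if }\gamma^2>2\kappa(K).$$
*If $K^2\ge1/(1-m)$, then $\kappa(K)\ge m/(1-m)$, with equality if and only if $g\ge1/(2m)$.*

The transition has a simple explanation. With complete data, the hardest predictor is nonzero only for subjects on the less probable side of $Q$. For them, the side is known without seeing $Y$, so censoring removes nothing. Moving a small fraction $\eta$ of the profile across $Q$ lowers the complete-data variance by $(2m-1)\eta$. To first order, it adds at most $(1/g-1)\eta$ through censoring. The problem becomes harder only when $g<1/(2m)$.

Now take complete data with $Y$ uniform, $\tau\ne1/2$, $K>1$ and $p=n$. Then $V_K$ is linear and nonconstant, and equals $\tau\bar\tau$ at the interior point $\pi=\bar\tau$. Hence $v(h)>1$ for some profile $h\le K^2$ bounded away from zero. The laws constructed for Theorem 1 have bounded uncorrelated predictors and bounded conditional densities, so they satisfy (C1)–(C5) of Xu and An (2024). By (4), for small $\epsilon_0$, no test of asymptotic level $\alpha<1$ has the power asserted in their Theorem 2.

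The results extend to testing (1) jointly at finitely many levels that satisfy (A1). The constant is then the largest of the individual constants, because $P_0$ satisfies (1) at every level and the individual tests can be combined by a union bound.

## 4 Extension to the case of log p proportional to n

When $\log p$ is of order $n$, detectable correlations are of constant size, and a variance no longer describes the boundary. We treat the median. Define
$$\Lambda(\varrho)=\tfrac12\{(1+\varrho)\log(1+\varrho)+(1-\varrho)\log(1-\varrho)\},$$
the capacity of a binary symmetric channel with error probability $(1-\varrho)/2$.

**Theorem 4** *Let $\tau=1/2$, $\log(p)/n\to c\in(0,\infty)$ and $\varrho,g_0\in(0,1]$. Among all laws with $Y\sim F$, $E(X_k)=0$ and $E(X_k^2)=1$, consider testing $H_0$ against $\max_k|\varrho_k|\ge\varrho$.*

(i) *If $c<g_0\Lambda(\varrho)$, there is a test depending only on $(c,\varrho,g_0)$ whose two maximal error probabilities tend to zero for each $(F,G)$ satisfying (A1) with $g\ge g_0$.*

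(ii) *If $c>g_0\Lambda(\varrho)$, there is a pair $(F,G)$ satisfying (A1) with $g=g_0$ for which the minimax sum of error probabilities tends to one. This holds even for predictors with values $\pm1$.*

Part (i) needs no moment beyond the second. Since $\Lambda(1)=\log2$, even a quantile correlation equal to one can be undetectable among $2^{(g_0+\epsilon)n}$ predictors. As $\varrho\to0$, $\Lambda(\varrho)\sim\varrho^2/2$, which agrees with the value $\kappa(\infty)=1/g$ at the median.

## 5 Examples

### 5.1 Values of the constant

Table 1 evaluates (6). The sample size needed to detect a given small correlation is asymptotically proportional to its entries.

**Table 1** The constant $\kappa(\infty)$

| $\tau$ | $g=1$ | $g=0.8$ | $g=2/3$ | $g=0.5$ | $g=0.25$ |
|---|---|---|---|---|---|
| 0.5 | 1 | 1.25 | 1.5 | 2 | 4 |
| 0.25 or 0.75 | 3 | 3 | 3 | 3.33 | 5.78 |
| 0.1 or 0.9 | 9 | 9 | 9 | 9.11 | 13.48 |

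Suppose that $Y$ and $C$ are both uniform on $(0,1)$, so that half of the responses are censored. At $\tau=1/4$ we have $g=3/4$. Censoring raises $\kappa(1)$ from $1$ to $7/6$, but leaves $\kappa(K)=3$ unchanged for every $K\ge2$.

### 5.2 The redistribution-of-mass test

The censored test of Xu and An (2024) correlates each predictor with a plug-in version of
$$\zeta=\tau-I(Y^*\le Q)\Big\{\delta+(1-\delta)\frac{\tau-F(Y^*)}{1-F(Y^*)}\Big\}.$$
Unlike the scores in Lemma 1, $\zeta$ need not have conditional mean $\psi$.

**Proposition 1** *Let the $X_k$ be independent and uniform on $(-1,1)$, let $C$ be uniform on $(0,1)$, and let*
$$f_{Y\mid\mathbf x}(y)=1-\tfrac12X_1\sin(2\pi y/\tau)I(y\le\tau),\qquad0<y<1.$$
*Then $H_0$ holds, but $E(\zeta X_1)>0$. If $\log p=o(n)$, their censored test rejects with probability tending to one.*

Here the conditional $\tau$th quantile given all of $\mathbf x$ is constant. Their Lemma 2 and Theorem 3 therefore need a stronger null hypothesis than (1).

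## 6 Discussion

For bounded predictors and independent censoring, Theorem 3 settles the first-order power question for (1). The test $\Psi_J$ serves to establish attainability. It is conservative, it depends on $J$, and we have not studied it by simulation. Theorem 1 concerns the worst law with a given profile, so a particular joint law may permit better power. When $\log p$ is proportional to $n$, the boundary remains open for $\tau\ne1/2$ and for a prescribed censoring distribution.

## Appendix: Lemmas and proofs

### A.1 Proof of Lemma 1

Let $W=G(C)$, $U=G(Y\wedge Q)$ and $A=I(Y>Q)$. Then $W$ is uniform on $(0,1)$ and independent of $(\mathbf x,Y)$. Almost surely, $D=I(W>U)$ and $\Gamma=W\vee U$.

Put $\Phi(w)=\int_w^1\phi(u)u^{-2}du$. Almost everywhere, $(w\Phi)'=\Phi-\phi/w$ and $(w\Phi^2)'=\Phi^2-2\phi\Phi/w$. Hence
$$E\{a(\phi)\mid\mathbf x,Y\}=\int_U^1(\phi/w-\Phi)\,dw-U\Phi(U)=0,$$
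$$E\{a(\phi)^2\mid\mathbf x,Y\}=\int_U^1(\phi/w-\Phi)^2dw+U\Phi(U)^2=\int_U^1\phi^2\frac{dw}{w^2}.$$
Also $a(1)=1-(1-D)/\Gamma$, so $\xi_0=\psi-Aa(1)$. This proves the two statements about means and gives $\xi_0+a(\phi)=\psi+a(\phi-A)$.

For $u>g$, the event $U<u$ equals $G(Y)<u$ and contains $A=1$. The left side of (3) is therefore
$$\tau^2\pi_h+\bar\tau^2(1-\pi_h)+\int_g^1(\pi_h-2\pi_h\phi+S_h\phi^2)\frac{du}{u^2}.$$
Completing the square proves (3). ∎

### A.2 Three auxiliary lemmas

**Lemma 2** *Let $L_k$ be the likelihood ratio of the observed sample under $P_k$ relative to $P_0$. Suppose that under $P_0$, given some $\sigma$-field, the $L_k$ are independent and identically distributed with mean one. If $p^{-\eta}E_0(L_1^{1+\eta})\to0$ for some $\eta\in(0,1]$, then (4) holds.*

*Proof* The inequality of von Bahr and Esseen (1965) states that $E|\sum T_k|^r\le2\sum E|T_k|^r$ for independent centred $T_k$ and $1\le r\le2$. Apply it conditionally, and use $|L-1|^r\le1+L^r$ and $E_0L_1^r\ge1$. This gives
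$$E_0\Big|p^{-1}\sum_kL_k-1\Big|^{1+\eta}\le4p^{-\eta}E_0(L_1^{1+\eta})\to0.$$
The left side of (4) is at most $E_0|p^{-1}\sum_kL_k-1|$. ∎

**Lemma 3** *Assume (A1) and fix $J$. Then*
$$\Delta_n=|\widehat g-g|+\max_i|\widehat\Gamma_i-\Gamma_i|,\qquad n^{-1}\sum_i|I(Y_i^*>\widehat Q)-I(Y_i^*>Q)|,\qquad n^{-1}\sum_i\|\widehat{\boldsymbol\xi}_i-\boldsymbol\xi_i\|$$
*are all $O_P(n^{-1/2})$. Also $\|\boldsymbol\xi_i\|\le3/g$, and $\max_i\|\widehat{\boldsymbol\xi}_i\|\le6/g$ with probability tending to one.*

*Proof* Choose $T>Q$ with $\tau<F(T)<1$ and $G(T)>0$. For continuous $F$ and $G$ and such $T$, the Kaplan–Meier estimators satisfy
$$\sup_{t\le T}\{|\widehat F(t)-F(t)|+|\widehat G(t)-G(t)|\}=O_P(n^{-1/2})$$
(Breslow and Crowley 1974). Thus $\widehat Q\le T$ with probability tending to one, and $F(\widehat Q)-\tau=O_P(n^{-1/2})$. By (A1), $G(\widehat Q)-g=O_P(n^{-1/2})$. Monotonicity of $G$ now gives the bound on $\Delta_n$.

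Call $i$ exceptional if $Y_i^*$ lies between $Q$ and $\widehat Q$, or if $W_i$ is within $\Delta_n$ of a multiple of $1/J$. The distribution function of $Y^*$ is $1-(1-F)G$, and $W$ is uniform. Their empirical distribution functions have uniform error $O_P(n^{-1/2})$. Hence the exceptional fraction is $O_P(n^{-1/2})$.

For all other $i$, the indicators in $\boldsymbol\xi_i$ are unchanged. Thus $\|\widehat{\boldsymbol\xi}_i-\boldsymbol\xi_i\|$ is at most a constant times $\Delta_n$ when $\Delta_n\le g/2$. Finally, $|\xi_0|\le1/g$ and $\sum_{j\ge1}|\xi_j|\le2/g$, and likewise for the estimated scores with $\widehat g$ in place of $g$. These bounds also control the exceptional terms. ∎

The quantities in Lemma 3 do not involve $\mathbf x$, so its bounds are uniform over the joint laws considered.

**Lemma 4** *For $0<\varrho<1$ there is a bounded function $t$ with the following properties. If $E(T^2)=1$ and $E(T)=0$, then $Ee^{t(T)}\le1$. If $E(T^2)=1$ and $E(T)\ge\varrho$, then $Et(T)\ge\Lambda(\varrho)$.*

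The function is log-quadratic before truncation, as in Catoni (2012). The lemma is a dual form of a special case of the relative entropy bound of Nishiyama and Sason (2020).

*Proof* Write $\varrho=\tanh\theta$, $w=\{1-\theta/(\sinh\theta\cosh\theta)\}/2>0$ and $w'=(\theta/\varrho-1)/2>0$. Set
$$q_0(z)=1+\varrho z+w(z^2-1),\qquad q_1(z)=\tfrac12\log(1-\varrho^2)+\theta z-w'(z^2-1).$$
The discriminant of $q_0$ is $(\theta^2/\sinh^2\theta-1)/\cosh^2\theta<0$, so $\inf q_0>0$.

Substitution shows that $d=\log q_0-q_1$ and $d'$ both vanish at $\pm1$. By Rolle's theorem, $d'$ has a third zero in $(-1,1)$. Since $q_0d'$ is a cubic with leading coefficient $2ww'>0$, the signs of $d'$ are $-,+,-,+$. Hence $d\ge0$.

Take $t=(\log q_0)\wedge\max q_1$. It is bounded, and $q_1\le t\le\log q_0$. Taking expectations proves both claims, because $\frac12\log(1-\varrho^2)+\theta\varrho=\Lambda(\varrho)$. ∎

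### A.3 Proof of Theorem 1

*The laws.* Under $P_0$, draw $Y\sim F$ and then $R\in\{0,1\}$ with $\mathbb P(R=1\mid Y)=h(Y)/K^2$. Set $X_l=KRe_l$, where the $e_l$ are independent symmetric signs, independent of $(Y,R)$.

Write $E_h$ for expectation given $R=1$, under which $Y$ has law $h\,dF$. Let $\Phi(w)=\int_w^1\phi_h(u)u^{-2}du$ and
$$b(Y)=A/g-\bar\tau-\Phi(U),\qquad \xi^h=\xi_0+a(\phi_h),\qquad\lambda=(1-\epsilon)\{2/V(h)\}^{1/2}r_n.$$
Both $b$ and $\xi^h$ are bounded by $3/g$, and $\lambda\to0$. For large $n$, we may therefore define
$$dP_k/dP_0=1+\lambda X_kb(Y).$$
Summing over $e_k$ shows that the law of $(Y,R)$ is unchanged. The other signs remain independent and symmetric.

*The observed likelihood.* We claim that
$$E_h\{b(Y)\mid Y^*,\delta\}=\xi^h.\tag{7}$$
On $D=0$ we have $b(Y)=\xi^h$. On $D=1$ the observation consists of $C$ and the fact that $U<W$. For $w>g$, Fubini's theorem and $\phi_hS_h=\pi_h$ give
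$$\begin{aligned}E_h\{b(Y)I(U<w)\}&=\pi_h/g-\bar\tau S_h(w)-\int_g^1\phi_h(u)S_h(u\wedge w)\frac{du}{u^2}\\&=S_h(w)\{\phi_h(w)/w-\bar\tau-\Phi(w)\}.\end{aligned}$$
The expression in braces is the value of $\xi^h$ when $D=1$ and $W=w$, which proves (7). Since $X_k=0$ when $R=0$, the likelihood ratio of the whole observed sample is
$$L_k=\prod_{i=1}^n(1+\lambda X_{ik}\xi_i^h).$$

*Parts (i) and (ii).* By (7) and Lemma 1,
$$E_h(b\psi)=E_h(b\xi^h)=E_h\{(\xi^h)^2\}=V(h),\qquad E_h(b)=E_h(\psi)=\pi_h-\bar\tau.$$
Under $P_k$, therefore,
$$E(X_k\psi)=\lambda V(h),\qquad E(X_k)=\lambda(\pi_h-\bar\tau),\qquad E(X_k^2)=1.\tag{8}$$
As $\sigma_k\le1$, the bound on $\varrho_k$ follows. The remaining means and correlations vanish by sign symmetry.

By (3), $V(h)$ is the minimum over $0\le\phi\le1$ of the left side of (3). Hence
$$|V(h_k)-V(h)|\le9g^{-2}E|Z_k^2-X_k^2|=o(1).$$

*Part (iii).* Under $P_0$, given all $(R_i,Y_i^*,\delta_i)$, the $L_k$ are independent and identically distributed with mean one. The bounded variable $X_1\xi^h$ has mean zero and variance $V(h)$. Taylor expansion gives
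$$\log E_0(L_1^{1+\epsilon})=\tfrac12n\epsilon(1+\epsilon)\lambda^2V(h)\{1+o(1)\}=\epsilon(1+\epsilon)(1-\epsilon)^2\{1+o(1)\}\log p.$$
Since $(1+\epsilon)(1-\epsilon)^2<1$, Lemma 2 applies with $\eta=\epsilon$. ∎

### A.4 Proof of Theorem 2

It suffices to consider an arbitrary sequence of admissible laws. Let $s_k$ be the ratio of the sample to the population standard deviation of $X_k$, and put
$$\widetilde{\boldsymbol\mu}_k=n^{-1}\sum_iZ_{ik}\boldsymbol\xi_i,\qquad\mathbf H_k=E(Z_k^2\boldsymbol\xi\boldsymbol\xi^{\mathrm T})+J^{-2}\mathbf I.$$
By Lemma 1, $E\widetilde{\boldsymbol\mu}_k=((\tau\bar\tau)^{1/2}\varrho_k,0,\ldots,0)^{\mathrm T}$.

*Step 1: removing the estimated quantities.* We show that
$$\max_k\|s_k\widehat{\boldsymbol\mu}_k-\widetilde{\boldsymbol\mu}_k\|=o_P(r_n),\qquad\max_k\{|s_k-1|+\|\widehat{\mathbf H}_k-\mathbf H_k\|\}=o_P(1).\tag{9}$$
Consider the variables $Z_k$, $Z_k^2$ and $Z_k^2\xi_j\xi_l$. In case (a), their bounds and variances are $O(K_n^2)$, and $K_nr_n\to0$. In case (b), they are uniformly subexponential. Bernstein's inequality and a union bound show that their sample means are consistent uniformly in $k$. In particular, $\max_k(|\overline Z_k|+|s_k-1|)=o_P(1)$.

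Put $B_n=K_n$ in case (a), and $B_n=K(2\log n)^{1/2}$ in case (b). In both cases $B_nn^{-1/2}=o(r_n)$ and $B_n^2n^{-1/2}=o(1)$. In case (b),
$$E\exp\{Z_k^2I(|Z_k|>B_n)/(2K^2)\}\le1+2/n.$$
Markov's inequality and a union bound then give $\max_kn^{-1}\sum_iZ_{ik}^2I(|Z_{ik}|>B_n)=O_P(r_n^2)$. In case (a) this maximum is zero. By Lemma 3, for $j=1,2$,
$$\max_kn^{-1}\sum_i|Z_{ik}|^j\|\widehat{\boldsymbol\xi}_i-\boldsymbol\xi_i\|=O_P(B_n^jn^{-1/2}+r_n^2).\tag{10}$$
The case $j=2$, the boundedness of the scores and the consistency just shown give the assertion about $\widehat{\mathbf H}_k$. Next,
$$s_k\widehat{\boldsymbol\mu}_k-\widetilde{\boldsymbol\mu}_k=n^{-1}\sum_iZ_{ik}(\widehat{\boldsymbol\xi}_i-\boldsymbol\xi_i)-\overline Z_k\,n^{-1}\sum_i\widehat{\boldsymbol\xi}_i.$$
The first term is uniformly $o_P(r_n)$ by (10). So is the second, because $E\boldsymbol\xi=0$ and Lemma 3 give $n^{-1}\sum_i\widehat{\boldsymbol\xi}_i=O_P(n^{-1/2})$. This proves (9).

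*Step 2: size.* Assume $H_0$. For a unit vector $\mathbf u$, the variable $T=Z_k\mathbf u^{\mathrm T}\mathbf H_k^{-1/2}\boldsymbol\xi$ is centred, satisfies $|T|\le3J|Z_k|/g$, and has variance at most
$$\omega^2=\frac{9g^{-2}}{9g^{-2}+J^{-2}}<1.$$
For $\lambda=O(r_n)$, (A2) gives $|\lambda|E(|T|^3e^{|\lambda T|})=o(1)$. Hence $Ee^{\lambda T}\le\exp[\lambda^2\omega^2\{1+o(1)\}/2]$.

Fix $\omega<\omega_1<\omega_2<1$. Chernoff's bound yields, uniformly in $k$ and $\mathbf u$,
$$\mathbb P(\mathbf u^{\mathrm T}\mathbf H_k^{-1/2}\widetilde{\boldsymbol\mu}_k>2^{1/2}\omega_1r_n)\le p^{-(\omega_1/\omega)^2+o(1)}.$$
Take a union over $k$ and a fixed finite $(1-\omega_1/\omega_2)$-net of the unit sphere. With probability tending to one, $\max_k\|\mathbf H_k^{-1/2}\widetilde{\boldsymbol\mu}_k\|\le2^{1/2}\omega_2r_n$. The eigenvalues of $\mathbf H_k$ are at least $J^{-2}$, so (9) gives $\widehat M\le\{2\omega_2^2+o_P(1)\}\log p$. This proves (i).

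*Step 3: power.* Let $k$ be as in (ii). Choose $\beta_j$ to be a value of $\phi_{h_k}$ on $((j-1)/J,j/J]\cap(g,1]$, or zero if this set is empty. Let $\phi$ be the resulting step function and $\boldsymbol\beta=(1,\beta_1,\ldots,\beta_J)^{\mathrm T}$, so that $\boldsymbol\beta^{\mathrm T}\boldsymbol\xi=\xi_0+a(\phi)$.

The oscillations of $\phi_{h_k}$ on the cells sum to at most one. Hence $\int_g^1(\phi-\phi_{h_k})^2du\le1/J$, and (3) gives
$$\boldsymbol\beta^{\mathrm T}\mathbf H_k\boldsymbol\beta\le V(h_k)+\frac1{g^2J}+\frac{J+1}{J^2}\le(1+\epsilon)V(h_k).$$
By Chebyshev's inequality, $\boldsymbol\beta^{\mathrm T}\widetilde{\boldsymbol\mu}_k=(\tau\bar\tau)^{1/2}\varrho_k+O_P(n^{-1/2})$. The Cauchy–Schwarz inequality and (9) now give
$$\widehat M\ge\frac{n(\boldsymbol\beta^{\mathrm T}\widehat{\boldsymbol\mu}_k)^2}{\boldsymbol\beta^{\mathrm T}\widehat{\mathbf H}_k\boldsymbol\beta}\ge2\{1+\epsilon+o_P(1)\}\log p.\qquad∎$$

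### A.5 Proof of Theorem 3

*The least favourable profile.* If $h\le K^2$, then $\pi_h$ lies in the range in (5), and $S_h(u)\le1\wedge\{\pi_h+K^2N(u)\}$. Thus $V(h)\le V_K(\pi_h)$. For any $\pi$ in that range, equality holds for
$$h(y)=K^2I\{\tau-(1-\pi)/K^2<F(y)\le\tau\}+(\pi/\bar\tau)I(y>Q).$$
Hence $\kappa(K)=\max_{h\le K^2}v(h)$.

By (A1) and continuity of $G$, $N(u)>0$ for $u>g$. As $K\to\infty$, $V_K(\pi)$ therefore increases to
$$f(\pi)=(\pi-\bar\tau)^2+\pi(1-\pi)/g.$$
This function is concave, with
$$f(0)=\bar\tau^2,\qquad f(1)=\tau^2,\qquad f'(0)=1/g-2\bar\tau,\qquad f'(1)=2\tau-1/g.$$
If $g\ge1/(2m)$, its maximum on $[0,1]$ is at an endpoint and equals $m^2$. Otherwise the maximum is at $\pi=(1-2\bar\tau g)/\{2(1-g)\}$ and equals $(1-4\tau\bar\tau g)/\{4g(1-g)\}$. Thus $\kappa(K)$ increases to (6).

*The transition.* If $K^2\ge1/(1-m)$, the range in (5) is $[0,1]$. The function $V_K\le f$ has the same endpoint values as $f$. By dominated convergence it also has the same one-sided derivatives there. So $\max V_K=m^2$ if $g\ge1/(2m)$. If $g<1/(2m)$, then $V_K'(0)>0>V_K'(1)$, and $\max V_K>m^2$.

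*The risk.* If $\gamma^2>2\kappa(K)$, apply Theorem 2 with small $\epsilon$, noting that $v(h_k)\le\kappa(K)$.

Now let $\gamma^2<2\kappa(K)$ and $K>1$. There is a fixed profile $h\le K_0^2$ with $K_0<K$ and $2v(h)>\gamma^2$. For $K=\infty$ this follows from the limit above. For finite $K$, replace a maximizer $h$ by $(1-\eta)h+\eta$ with small $\eta>0$, and note that (3) gives $V\{(1-\eta)h+\eta\}\ge(1-\eta)V(h)$.

Apply Theorem 1 with $K_0$ and small $\epsilon$. By (8), the standardized predictors are bounded by $K_0+o(1)$, so the laws belong to the class for large $n$. Then (4) gives $\mathcal R_n(\gamma)\to1$. For $K=1$, take $h\equiv1$. The means in (8) then vanish exactly, and the same argument applies. ∎

### A.6 Proof of Theorem 4

Write $B=2I(Y>Q)-1$, so that $\varrho_k=E(X_kB)$.

(i) Decreasing $\varrho$ slightly if necessary, assume $\varrho<1$, and take $t$ from Lemma 4. Choose $c<c_1<c_2<g_0\Lambda(\varrho)$. The weight $w=g(1-D)/\Gamma$ lies in $[0,1]$ and satisfies $E(w\mid\mathbf x,Y)=g$. When $w>0$, we have $B=2I(Y^*>Q)-1$. Put
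$$T_k^\pm=n^{-1}\sum_iw_i\,t(\pm X_{ik}B_i),$$
and reject if a plug-in version of some $T_k^\pm$ exceeds $c_2$. Since $t$ is bounded, Lemma 3 shows that the plug-in error is $o_P(1)$ uniformly in $k$.

Convexity gives $e^{wt}\le1-w+we^t$. Under $H_0$, Lemma 4 therefore yields $E\exp\{w\,t(\pm X_kB)\}\le1$. Hence
$$\mathbb P\Big(\max_{k,\pm}T_k^\pm>c_1\Big)\le2pe^{-nc_1}\to0.$$
Under the alternative, one of the $T_k^\pm$ has mean at least $g_0\Lambda(\varrho)$ and variance $O(1/n)$. Both error probabilities thus tend to zero uniformly.

(ii) Let $Y$ be uniform on $(1,2)$. Let $C$ be uniform on $(3/2,2)$ with probability $g_0$, and uniform on $(0,1)$ otherwise. Then (A1) holds with $g=g_0$.

Under $P_0$, let the $X_k$ be independent symmetric signs, independent of $Y$. Define $dP_k/dP_0=1+\varrho X_kB$. All these laws have standardized predictors, and $\varrho_k=\varrho$ under $P_k$.

If $C<1$, nothing about $Y$ is observed. Otherwise $B$ is observed. Thus $L_k=\prod_i\{1+\varrho X_{ik}B_iI(C_i>1)\}$, and
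$$E_0(L_1^{1+\eta})=\Big[1-g_0+\frac{g_0}2\{(1+\varrho)^{1+\eta}+(1-\varrho)^{1+\eta}\}\Big]^n.$$
The logarithm of the bracket is $\eta g_0\Lambda(\varrho)+o(\eta)$ as $\eta\downarrow0$, which is below $\eta c$ for small $\eta$. Apply Lemma 2, conditioning on all $(Y_i^*,\delta_i)$. ∎

### A.7 Proof of Proposition 1

The response is uniform on $(0,1)$ and $\mathbb P(Y\le\tau\mid\mathbf x)=\tau$, so $H_0$ holds. For $y<\tau$,
$$\ell(y)=E(\zeta\mid Y=y)=-\bar\tau+\bar\tau\int_0^y\frac{du}{1-u}$$
is strictly increasing. Therefore
$$E(\zeta X_1)=\frac16\int_0^{\tau/2}\sin(2\pi y/\tau)\{\ell(y+\tau/2)-\ell(y)\}\,dy>0.$$
Consistency of $\widehat F$ and $\widehat Q$ gives $n^{-1}\sum_i|\widehat\zeta_i-\zeta_i|=o_P(1)$. The sample censored correlation of $X_1$ thus converges to a positive constant, and the scaled test statistic is at least of order $n^{1/2}$.

Since $|\widehat\zeta_i|\le1$, each scaled bootstrap coordinate is conditionally centred Gaussian with variance at most $1/(\tau\bar\tau)$. The critical value at level $\alpha$ is then at most $\{2\log(2p/\alpha)/(\tau\bar\tau)\}^{1/2}=o(n^{1/2})$. ∎
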